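# Uniformly Conservative Exploration at the Minimax Rate, with and without Ergodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniformly conservative exploration limits the reward deficit of every episode, measured against a continually retrained baseline, to a budget $\eta$. Xu et al. (2023) met this constraint with regret $\tilde O(H^{3/2}\sqrt{SAN}+H^2S^2A+H^{7/2}S\sqrt{AN}/\eta)$ over $N$ episodes. They assumed that all expected hitting times are at most $\Upsilon\le H/2$, and that no single action loses more than $\eta/2$. For the same constraint and baseline, and under weaker assumptions, we obtain $\tilde O(\sqrt{\Upsilon HSAN})$ plus a term that is polylogarithmic in $N$. The leading term does not involve $\eta$, and it is minimax optimal up to a logarithm even among unconstrained algorithms. We then remove ergodicity. If a single action loses at most $g$, a budget of $(4\log_2H+6)g$ suffices for leading regret $\tilde O(H\sqrt{SAN})$, with an additive term that is exponential in the horizon. For the class of baselines we treat, both the logarithmic budget and an exponential term are unavoidable.

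## 1 INTRODUCTION

When each episode of reinforcement learning is a patient or a student, good average performance is not enough, because one individual can still bear a large share of the cost of exploration. Conservative exploration (Garcelon et al., 2020) controls only cumulative expected performance, relative to a fixed baseline. Xu et al. (2023) introduced a stronger requirement. Along the realized trajectory of every episode, the losses relative to a baseline trained on all past data must sum to at most $\eta$. Their algorithm assembles one optimistic rollout from pieces of several episodes. With $S$ states, $A$ actions and horizon $H$, their main theorem bounds its regret by

$$\tilde O\Big(H^{3/2}\sqrt{SAN}+H^2S^2A+\frac{H^{7/2}S}{\eta}\sqrt{AN}\Big).\tag{1}$$

To our knowledge, this is still the best bound for this constraint.

Two questions remain. First, the budget multiplies $\sqrt N$ in (1). For a constraint on expected return against a fixed baseline, the price is known to be additive (Li et al., 2023). That result mixes risky and safe policies, which does not protect individual trajectories.

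Second, (1) requires every policy to reach every state quickly. This excludes absorbing states, such as discharge from a hospital, and states that the baseline never visits. Without ergodicity, an improvement might be hidden behind a sequence of actions whose total deficit exceeds the budget.

We address both questions with one algorithm. It plans over all policies certified to respect the budget, with a large reward for reaching poorly sampled state-action pairs. The main new ingredient is a structural fact. If one action changes the value of any policy by at most $g$, then wherever the optimal action cannot be certified as nearly harmless, poorly sampled pairs are reachable with deficit $O(g\log H)$.

Our contributions are:

- **Optimal leading regret.** Under weaker assumptions than those of Xu et al., we replace (1) by $\tilde O(\sqrt{\Upsilon HSAN}+H^2S^2A+H^6S^2A/\eta)$. A lower bound matches the first term.
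- **Learning without ergodicity.** If $\eta\ge(4\log_2H+6)g$, we obtain leading regret $\tilde O(H\sqrt{SAN})$ against the unconstrained optimum, with no reachability assumption.
- **Limits without ergodicity.** For our class of baselines, a budget of order $g\log H$ is necessary for sublinear regret. At that budget, regret can grow linearly for $2^{\Omega(H/\log H)}$ episodes.

## 2 PROBLEM FORMULATION

**Preliminaries.** The MDP has $S$ states, $A$ actions, unknown transitions $P(\cdot\mid s,a)$, unknown deterministic rewards $R(s,a)\in[0,1]$, horizon $H\ge2$, and a fixed initial state $s_1$. An episode reveals $(s_t,a_t,r_t,s_{t+1})$ for $t\in[H]$.

Let $\Pi$ be the set of deterministic, time-dependent Markov policies. Their values are $V_t^\pi$ and $Q_t^\pi$, with $V^\pi_{H+1}=0$. We fix an optimal $\pi^*\in\Pi$, with values $V^*$ and $Q^*$. The letter $\mu$ denotes a deterministic policy that may depend on the history of the episode. We often use the performance difference identity (Kakade and Langford, 2002): for $\pi\in\Pi$,

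$$V_t^\mu(s)-V_t^\pi(s)=\mathbb E^\mu\Big[\sum_{u=t}^H\big(Q_u^\pi(s_u,a_u)-V_u^\pi(s_u)\big)\,\Big|\,s_t=s\Big].\tag{2}$$

Let $D>0$ be a known upper bound on $V_t^*(s)-V_t^*(s')$ over all $t,s,s'$. The choice $D=H$ is always valid. Given $\delta\in(0,1)$, set

$$L=\ln(5SAHN/\delta),\qquad \alpha=H\sqrt{SL}.$$

**Regret.** Write $\Delta^\mu=V_1^*(s_1)-V_1^\mu(s_1)$. If episode $k$ uses $\mu_k$, the regret is $\rho=\sum_{k=1}^N\Delta^{\mu_k}$. Our upper bounds hold with probability $1-\delta$, so they also bound $\mathbb E[\rho]$ after adding $\delta NH$.

**Uniformly conservative exploration.** Before episode $k$, a *baseline rule* maps the data so far to a policy $\bar\pi^k\in\Pi$. We omit $k$ when the episode is fixed. The advantage and the deficit of an action are

$$\mathrm{adv}_t(s,a)=Q_t^{\bar\pi}(s,a)-V_t^{\bar\pi}(s),\qquad d_t(s,a)=\max\{-\mathrm{adv}_t(s,a),0\}.$$

**Definition 2.1** (Xu et al., 2023). An algorithm is *uniformly conservative* if, with probability at least $1-\delta$, all $N$ episodes satisfy

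$$\sum_{t=1}^H d_t(s_t,a_t)\le\eta.\tag{3}$$

The terms are nonnegative, so (3) also bounds every partial sum.

**Baselines.** Let $n(s,a)$ be the larger of $1$ and the number of visits to $(s,a)$ in earlier episodes, and let $n_{\min}=\min_{s,a}n(s,a)$. Let $(\hat P,\hat R)$ be the empirical model. At unvisited pairs, $\hat R=0$ and $\hat P$ is an arbitrary distribution.

Let $w_t(s,a)$ be the expectation of $\sum_{u=t}^Hn(s_u,a_u)^{-1/2}$ when we play $a$ in state $s$ at step $t$ and then follow $\bar\pi$. Let $\hat w_t(s,a)$ be the same expectation under $\hat P$.

We call a baseline rule *admissible* if, for any learning algorithm, with probability at least $1-\delta/5$ all episodes and all $t,s,a$ satisfy

$$V_t^*(s)-V_t^{\bar\pi}(s)\le\frac{5\alpha H}{\sqrt{n_{\min}}},\qquad \mathrm{adv}_t(s,a)\le10\alpha^2w_t(s,a).\tag{4}$$

The *pessimistic rule* of Xu et al. runs value iteration with transitions $\hat P$ and rewards $\hat R-4\alpha/\sqrt n$. It is admissible (Appendix A.2). Our upper bounds hold for every admissible rule.

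**Assumptions.** Our first assumption bounds the effect of one action by a known $g\in(0,H]$.

**Assumption 2.2.** For all $\pi\in\Pi$ and all $t,s,a$, we have $V_t^\pi(s)-Q_t^\pi(s,a)\le g$.

Since $Q_t^\pi$ does not depend on $\pi_t$, this implies $|Q_t^\pi(s,a)-Q_t^\pi(s,a')|\le g$ for all $a,a'$. Xu et al. make this assumption with $g=\eta/2$.

**Assumption 2.3.** There is a known $q>0$ such that each baseline $\bar\pi^k$ visits each given state at some step $t\le H$ with probability at least $q$.

Xu et al. instead assume that the MDP is *$\Upsilon$-ergodic* with $\Upsilon\le H/2$. This means that every deterministic policy travels from any state to any other in expected time at most $\Upsilon$. It implies Assumption 2.3 with $q=1/2$, and it allows $D=\Upsilon$ (Appendix A.7).

We study two settings.

- **Setting A.** Assumptions 2.2 and 2.3 hold, and $\eta\ge g$. Here the proofs use Assumption 2.2 only for the baselines themselves.
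- **Setting B.** Assumption 2.2 holds, and $\eta\ge(4\log_2H+6)g$.

## 3 ALGORITHM

An ordinary optimistic policy may keep aiming for a region that the budget never lets it reach. We therefore place the budget inside the planning problem. We also let the reward for exploration exceed the largest possible return, since a sample can be valuable merely because it helps certify other actions.

**Overall algorithm.** The two settings differ only in the parameters $\Lambda$ and $m$ given below.

> **Algorithm 1: Budgeted planning with exploration rewards**
>
> For $k=1,\dots,N$:
> 1. Compute the empirical model and the baseline $\bar\pi$ from all past data.
> 2. Compute the certified deficits $\bar d$ by (5).
> 3. Solve (6), and let $\mu_k$ be its greedy policy.
> 4. Run $\mu_k$ from the internal state $z_1=0$, updating $z_{t+1}=z_t+\bar d_t(s_t,a_t)$.

**Uniformly conservative exploration.** Let $\epsilon=g/(8H^2)$, and let $\lceil x\rceil_\epsilon$ be the smallest nonnegative multiple of $\epsilon$ that is at least $x$. Let $\hat V^\pi$ and $\hat Q^\pi$ denote values in the empirical model. Set $\bar d_t(s,\bar\pi_t(s))=0$. For every other action, set

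$$\bar d_t(s,a)=\min\Big\{g,\ \Big\lceil \hat V_t^{\bar\pi}(s)-\hat Q_t^{\bar\pi}(s,a)+\alpha\hat w_t(s,a)+\alpha\hat w_t(s,\bar\pi_t(s))\Big\rceil_\epsilon\Big\}.\tag{5}$$

A policy is *feasible* if $\sum_t\bar d_t(s_t,a_t)\le\eta$ along every sequence of states.

**Policy construction.** Let $p(s,a)=\min\{1,m/n(s,a)\}$. The planner imagines that playing $(s,a)$ ends the episode with payment $\Lambda$ with probability $p(s,a)$. Starting from $U_{H+1}=0$, it computes

$$U_t(s,z)=\max_{a:\ z+\bar d_t(s,a)\le\eta}\Big\{p\Lambda+(1-p)\Big(\hat R(s,a)+\sum_{s'}\hat P(s'\mid s,a)\,U_{t+1}\big(s',z+\bar d_t(s,a)\big)\Big)\Big\},\tag{6}$$

where $p=p(s,a)$. The baseline action is always available in this maximum. The variable $z$ takes at most $8H^3+1$ values, so planning uses $O(H^4S^2A)$ arithmetic operations.

The *index* $U^\mu$ of a policy is its expected total payment from $s_1$ in this imagined model. By backward induction, $\mu_k$ maximizes $U^\mu$ over all feasible policies.

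**Parameters.** We take $m=m_0+\Lambda^{-1}\sqrt{DHN/(SA)}$, where

$$\begin{aligned}\text{Setting A:}\quad&\Lambda=16H/q,&&m_0=12HSL+414\alpha^2H^3/\eta;\\ \text{Setting B:}\quad&\Lambda=2^{17}H^7\alpha^4(24H^4S)^H/g,&&m_0=12HSL.\end{aligned}$$

In both settings, $\Lambda\ge4H$ and $m\ge12HSL$.

## 4 THEORETICAL GUARANTEES

Fix an admissible baseline rule. Appendix A.1 defines an event $\mathcal E$, of probability at least $1-\delta$, on which (4) and our concentration inequalities hold. We begin with the constraint.

**Theorem 4.1.** *In either setting, on $\mathcal E$, Algorithm 1 satisfies (3) in every episode.*

*Proof.* Each $\mu_k$ is feasible, so it suffices to know that $d\le\bar d$. This is part of the following lemma, proved in Appendix A.2. ∎

**Lemma 4.2.** *On $\mathcal E$, for all episodes and all $t,s,a$,*

$$d_t(s,a)\le\bar d_t(s,a)\le d_t(s,a)+2\alpha\hat w_t(s,a)+2\alpha\hat w_t(s,\bar\pi_t(s))+\epsilon,$$

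*and $\hat w_t(s,a)\le\min\{H/\sqrt{n_{\min}},\ 2\alpha w_t(s,a)\}$.*

Our main result bounds the regret.

**Theorem 4.3.** *On $\mathcal E$, the regret of Algorithm 1 satisfies*

$$\rho\le432L\sqrt{DHSAN}+112\Lambda m_0SAL.$$

*The second term is*

$$O\Big(\frac{H^2S^2AL^2}{q}+\frac{H^6S^2AL^2}{q\eta}\Big)\ \text{ in Setting A},\qquad \frac{(HS)^{O(H)}AL^4}{g}\ \text{ in Setting B}.$$

*Proof.* We measure how much a policy explores by

$$\kappa^\mu=\mathbb E^\mu\Big[1-\prod_{t=1}^H\big(1-p(s_t,a_t)\big)\Big],$$

where the expectation uses the true transitions. Let $\theta=8L/(\Lambda m)$. The first step shows that, up to constants, the index measures exploration minus regret.

**Lemma 4.4.** *On $\mathcal E$, in every episode, every policy $\mu$ satisfies*

$$\tfrac18\Lambda\kappa^\mu-2\Delta^\mu-10\theta DH\ \le\ U^\mu-V_1^*(s_1)\ \le\ 7\Lambda\kappa^\mu-\tfrac12\Delta^\mu+10\theta DH.$$

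The proof is in Appendix A.3. Next, a counting argument (Appendix A.4) limits the total exploration.

**Lemma 4.5.** *On $\mathcal E$, we have $\sum_{k=1}^N\kappa^{\mu_k}\le8mSAL$.*

Without the constraint, we would now compare $\mu_k$ with $\pi^*$. However, $\pi^*$ may be infeasible. We instead look for a feasible policy whose exploration pays for its regret. In Setting A, one deviation from the baseline is enough. In Setting B, we need the following structural result.

A *node* is a pair $x=(t,s)$ with $t\le H$. We abbreviate $\bar d_t(s,a)$ to $\bar d(x,a)$, and similarly for other quantities. Let

$$\zeta=\frac{\epsilon}{10\alpha^2},\qquad\beta=\frac1{24H^4S},\qquad j=\lceil2\log_2H\rceil+1.$$

A node $x$ is *settled* if $w(x,a)\le\zeta$ for every $a$. A *path* is a sequence of consecutive nodes and actions in which every transition has true probability at least $\beta$. It may consist of a single node. Its *cost* is the sum of $\bar d$ over its actions.

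**Lemma 4.6.** *Suppose Assumption 2.2 holds. On $\mathcal E$, if $\bar d(x_0,\pi^*(x_0))>g/H$, then some path of cost at most $2jg$ leads from $x_0$ to an unsettled node.*

Intuitively, if all cheaply reachable nodes were settled, then $\pi^*$ could recover its deficits only through excursions to more expensive nodes. Each excursion gains at most $g$, so many are needed, and these incur further deficits. The expected deficit then doubles whenever the cost radius grows by $2g$. This cannot continue, since the total is at most $Hg$. Appendix A.5 gives the proof, and Appendix A.6 derives the policy we need.

**Lemma 4.7.** *In either setting, on $\mathcal E$, every episode has a feasible policy $\mu$ with $\Delta^\mu\le\Lambda\kappa^\mu/16$.*

For this policy, the lower bound in Lemma 4.4 gives $U^{\mu_k}\ge U^\mu\ge V_1^*(s_1)-10\theta DH$. The upper bound, applied to $\mu_k$, then gives

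$$\Delta^{\mu_k}\le14\Lambda\kappa^{\mu_k}+40\theta DH.$$

Summing over $k$ and using Lemma 4.5,

$$\rho\le112\Lambda mSAL+\frac{320LDHN}{\Lambda m}.$$

Substituting $\Lambda m=\Lambda m_0+\sqrt{DHN/(SA)}$ proves the theorem. ∎

Specializing Setting A gives a direct improvement of (1). The details are in Appendix A.7.

**Corollary 4.8.** *Under the assumptions of Xu et al., and with their baseline, Algorithm 1 is uniformly conservative. With probability at least $1-\delta$,*

$$\rho=O\big(L\sqrt{\Upsilon HSAN}+H^2S^2AL^2+H^6S^2AL^2/\eta\big).$$

*This remains true if their single-step bound $\eta/2$ is relaxed to $\eta$.*

If $\Upsilon$ is unknown, its upper bound $H/2$ can be used instead. Up to logarithms, the coefficient of $\sqrt N$ is smaller than in (1) by a factor of at least $\sqrt H+H^{5/2}\sqrt S/\eta$.

For $\eta\le1$, our guarantee is also no worse than (1) at any $N$, up to logarithms. Indeed, (2) and Assumption 2.2 give $\rho\le NH\eta$, and $\min\{NH\eta,\ H^6S^2A/\eta\}\le H^{7/2}S\sqrt{AN}$.

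## 5 LOWER BOUNDS

We now examine the leading term of Theorem 4.3, the budget required in Setting B, and the exponential additive term.

**Theorem 5.1.** *Let $g\le1/2$, $\delta\le1/4$ and $r=\eta/g$. All MDPs below satisfy Assumption 2.2.*

*(i) Let $S$ be even, $A\ge2$, $3S\le\Upsilon\le H/2$ and $N\ge SA/g^2$. For every algorithm, conservative or not, some $\Upsilon$-ergodic MDP has*
$$\mathbb E[\rho]\ge\sqrt{\Upsilon HSAN}/3400.$$

*(ii) Let $1\le r\le(\log_2H-8)/12$. There is an MDP with two actions and at most $\log_2H$ states such that, for every $N$, some admissible rule forces every uniformly conservative algorithm to have*
$$\mathbb E[\rho]\ge gN/(16H)-gH.$$

*(iii) Let $1\le r\le H/2400$ and $I=\lfloor H/(2400r)\rfloor$. There is an MDP with two actions and $I+1$ states such that, for every $N\le2^{I-2}$, some admissible rule forces every uniformly conservative algorithm to have*
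$$\mathbb E[\rho]\ge37\eta N-gH.$$

The proof is in Appendix B. Part (ii) and Theorem 4.3 determine the budget needed without ergodicity: the smallest ratio $\eta/g$ that guarantees sublinear regret for all admissible rules is $\Theta(\log H)$. At that ratio, part (iii) rules out any bound of the form $\mathrm{poly}(S,A,H,1/g,L)\sqrt N$.

The rule in (ii) and (iii) keeps an incumbent policy until a particular state is discovered, and then switches to the pessimistic rule. We do not claim these two bounds when the pessimistic rule is used from the first episode.

## 6 CONCLUSION

In the setting of Xu et al., protecting every trajectory affects the minimax rate only through logarithmic factors and an additive term. Once the budget covers $O(\log H)$ worst-case actions, ergodicity is not needed for this rate, although learning may then start exponentially slowly. We have not determined the optimal powers of $H$ and $S$ in the additive term of Setting A, or the sharp constant in the logarithmic threshold. The guarantee in Setting B shows what is learnable, but its additive term is too large for practical use at long horizons.

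## Appendix A: Proofs for Section 4

### A.1 High probability event

We use two standard inequalities for $n$ independent, identically distributed samples.

- An empirical distribution on $S$ points has $\ell_1$ error at least $x$ with probability at most $2^Se^{-nx^2/2}$ (Weissman et al., 2003).
- A sample mean of variables in $[0,b]$ with variance $\sigma^2$ has error greater than $\sqrt{2\sigma^2\ell/n}+2b\ell/(3n)$ with probability at most $2e^{-\ell}$ (Bernstein's inequality).

Let $\sigma_t^2(s,a)$ be the variance of $V_{t+1}^*$ under $P(\cdot\mid s,a)$. Consider the following bounds, for all episodes, all visited pairs $(s,a)$, and all $s'$ and $t$. We suppress $(s,a)$ in the notation.

$$\|\hat P-P\|_1\le2\sqrt{SL/n},\tag{7}$$

$$|\hat P(s')-P(s')|\le2\sqrt{\frac{P(s')L}{n}}+\frac{4L}{3n}\le\frac{P(s')}{2H}+\frac{3HL}{n},\tag{8}$$

$$|(\hat P-P)V_{t+1}^*|\le2\sqrt{\sigma_t^2L/n}+2HL/n.\tag{9}$$

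The successive next states of each pair can be drawn independently in advance. Take a union bound over pairs and sample sizes $n\le NH$. Then (7) fails with probability at most $SANHe^{-L}=\delta/5$. Using $\ell=2L$, one of (8) and (9) fails with probability at most $2SANH(S+H)e^{-2L}\le\delta/5$. Note that (7) holds trivially at unvisited pairs.

Let $X_k=1-\prod_t(1-p(s_t,a_t))$ along episode $k$. It lies in $[0,1]$ and has conditional mean $\kappa^{\mu_k}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le k}(\kappa^{\mu_i}/2-X_i)\big)$ is a supermartingale. By Markov's inequality, except with probability $e^{-L}\le\delta/5$,

$$\sum_{k=1}^N\kappa^{\mu_k}\le2\sum_{k=1}^NX_k+2L.\tag{10}$$

Let $\mathcal E$ be the event that (4) and (7)–(10) hold. Its probability is at least $1-\delta$.

### A.2 Proof of Lemma 4.2, and admissibility of the pessimistic rule

The only part of $\mathcal E$ used here is (7). For $\pi\in\Pi$, let $w_t^\pi(s)$ and $\hat w_t^\pi(s)$ be the expectations of $\sum_{u\ge t}n(s_u,a_u)^{-1/2}$ under $\pi$, in the true and empirical models respectively.

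By (7), $|(\hat P-P)f|\le\alpha/\sqrt n$ whenever $f$ takes values in $[0,H]$. Hence

$$|\hat R-R+(\hat P-P)V^\pi_{t+1}|\le\alpha/\sqrt n.$$

Indeed, $\hat R=R$ at visited pairs, and at unvisited pairs the left side is at most $H\le\alpha$. Summing these errors along trajectories of the empirical model gives

$$|\hat V_t^\pi(s)-V_t^\pi(s)|\le\alpha\hat w_t^\pi(s).\tag{11}$$

Summing instead along true trajectories gives

$$\hat w_t^\pi(s)-w_t^\pi(s)=\mathbb E^\pi\sum_{u\ge t}\big[(\hat P-P)\hat w_{u+1}^\pi\big](s_u,a_u)\le\alpha w_t^\pi(s).$$

Therefore

$$\hat w_t^\pi(s)\le\min\{H/\sqrt{n_{\min}},\ 2\alpha w_t^\pi(s)\}.\tag{12}$$

Playing $a$ at $(t,s)$ and following $\bar\pi$ elsewhere is a policy in $\Pi$, so (12) gives the claimed bound on $\hat w_t(s,a)$. By (11), the quantity rounded in (5) lies between $-\mathrm{adv}_t(s,a)$ and $-\mathrm{adv}_t(s,a)+2\alpha\hat w_t(s,a)+2\alpha\hat w_t(s,\bar\pi_t(s))$. Since $d\le g$, both bounds on $\bar d$ follow. ∎

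For admissibility we use the usual pessimism argument (Jin et al., 2021). The pessimistic rule maximizes $\hat V^\pi-4\alpha\hat w^\pi$ at every node. By (11), for all $\pi\in\Pi$,

$$V^{\bar\pi}\ge\hat V^{\bar\pi}-4\alpha\hat w^{\bar\pi}\ge\hat V^\pi-4\alpha\hat w^\pi\ge V^\pi-5\alpha\hat w^\pi.$$

Apply this first to $\pi^*$, and then to a single deviation from $\bar\pi$. Together with (12), this gives both parts of (4) whenever (7) holds.

### A.3 Proof of Lemma 4.4

Fix $\mu$. All quantities below are functions of the history of the episode. At a history where $\mu$ plays $a$ in state $s$ at step $t$, we write $p=p(s,a)$. The operators $P$ and $\hat P$ average over the next state.

**Step 1: comparing the two models.** For a cost $c=c_t(s,a)\ge0$, define the following recursions, each with terminal value zero:

$$\begin{aligned}\kappa_t&=p+(1-p)P\kappa_{t+1},&\hat\kappa_t&=p+(1-p)\hat P\hat\kappa_{t+1},\\ J_t&=c+PJ_{t+1},&\hat J_t&=(1-p)(c+\hat P\hat J_{t+1}).\end{aligned}$$

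Thus $\kappa_1=\kappa^\mu$. Suppose $J_t\le M$ at all histories. Let

$$x_t=\big(1+\tfrac1{2H}\big)^{H+1-t}\in[1,2],\qquad y_t=\big(1-\tfrac1{2H}\big)^{H+1-t}\in[\tfrac12,1].$$

We claim that

$$\tfrac34y_t\kappa_t\le\hat\kappa_t\le2x_t\kappa_t,\qquad y_tJ_t-\tfrac54M\hat\kappa_t\le\hat J_t\le x_tJ_t+\tfrac12M\hat\kappa_t.\tag{13}$$

We argue by backward induction. If $p=1$, then $\kappa_t=\hat\kappa_t=1$ and $\hat J_t=0$, so (13) holds. Otherwise $p=m/n\ge12HSL/n$. By (8), every $f$ with values in $[0,M']$ then satisfies

$$|(\hat P-P)f|\le\frac{Pf}{2H}+\frac{pM'}4.$$

Insert the induction hypothesis into the recursions, and apply this inequality to $\kappa_{t+1}$ and $J_{t+1}$. We get

$$\begin{aligned}
\hat\kappa_t&\le p+(1-p)(2x_tP\kappa_{t+1}+p)\le2x_t\kappa_t,\\
\hat\kappa_t&\ge p+(1-p)(\tfrac34y_tP\kappa_{t+1}-\tfrac14p)\ge\tfrac34y_t\kappa_t,\\
\hat J_t&\le(1-p)(x_tJ_t+\tfrac12pM)+\tfrac12M(\hat\kappa_t-p),\\
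\hat J_t&\ge(1-p)(y_tJ_t-\tfrac14pM)-\tfrac54M(\hat\kappa_t-p).
\end{aligned}$$

Since $py_tJ_t\le pM$, these imply (13). In particular, $\kappa^\mu/3\le\hat\kappa_1\le4\kappa^\mu$.

**Step 2: two costs.** First take the cost $\mathrm{gap}=V_t^*(s)-Q_t^*(s,a)$. By (2), $J_1[\mathrm{gap}]=\Delta^\mu$, and we may take $M=H$.

Next take the cost $\sigma^2$. Let $h_t=V_t^*-\min_sV_t^*(s)$, which has values in $[0,D]$. Rewards are nonnegative, so $\min V_t^*\ge\min V_{t+1}^*$. The Bellman equation then gives $Ph_{t+1}\ge h_t(s)-\mathrm{gap}-1$. Therefore

$$\sigma_t^2=Ph_{t+1}^2-(Ph_{t+1})^2\le Ph_{t+1}^2-h_t(s)^2+2D(\mathrm{gap}+1).$$

Telescoping gives $J_t[\sigma^2]\le4DH$ at every history. By (13), $\hat J_1[\sigma^2]\le10DH$.

**Step 3: the index.** Let $F_t$ be the remaining imagined payment of $\mu$ minus $V_t^*(s)$. Since $\hat R=R$ whenever $p<1$,

$$F_t=p\big(\Lambda-V_t^*(s)\big)+(1-p)\big(-\mathrm{gap}+(\hat P-P)V_{t+1}^*+\hat PF_{t+1}\big).$$

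If $p<1$, then (9), $\theta=8L/(\Lambda m)$ and $\Lambda m\ge16HL$ give

$$|(\hat P-P)V_{t+1}^*|\le\theta\sigma_t^2+\frac{L}{\theta n}+\frac{2HL}n\le\theta\sigma_t^2+\frac{p\Lambda}4.$$

Also $0\le V_t^*\le\Lambda/4$. Unrolling the recursion yields

$$\tfrac12\Lambda\hat\kappa_1-\hat J_1[\mathrm{gap}]-10\theta DH\le F_1\le\tfrac54\Lambda\hat\kappa_1-\hat J_1[\mathrm{gap}]+10\theta DH.$$

By (13) and $H\le\Lambda/4$,

$$\tfrac38\Lambda\hat\kappa_1-2\Delta^\mu-10\theta DH\le F_1\le\tfrac{25}{16}\Lambda\hat\kappa_1-\tfrac12\Delta^\mu+10\theta DH.$$

The lemma follows from $\kappa^\mu/3\le\hat\kappa_1\le4\kappa^\mu$. ∎

### A.4 Proof of Lemma 4.5

Let $\nu_k(s,a)$ count the visits to $(s,a)$ in episode $k$. Then

$$X_k\le\sum_{s,a}\min\{1,\ m\nu_k(s,a)/n_k(s,a)\}.$$

Fix a pair. The episode of its first visit contributes at most $1$. Each later episode contributes at most $m\min\{1,\nu_k/n_k\}\le2m\ln(1+\nu_k/n_k)$. These terms telescope to at most $2m\ln(NH)$. Hence $\sum_kX_k\le3mSAL$, and (10) completes the proof. ∎

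### A.5 Proof of Lemma 4.6

Let the *level* $\ell(x)$ be the least cost of a path from $x_0$ to $x$, or $\infty$ if there is none. Let $K_b=\{x:\ell(x)\le b\}$. Suppose, for a contradiction, that every node of $K_{2jg}$ is settled.

At a settled node, (4) gives $\mathrm{adv}\le\epsilon$, and hence $\mathrm{adv}\le\epsilon-d$. Lemma 4.2 gives $\bar d\le d+8\alpha^2\zeta+\epsilon\le d+2\epsilon$. Thus

$$\mathrm{adv}(x,a)\le3\epsilon-\bar d(x,a)\qquad\text{for all }x\in K_{2jg}\text{ and all }a.\tag{14}$$

**Step 1: a hybrid policy.** Fix $b\in[0,2jg]$. Let $\pi^b\in\Pi$ agree with $\bar\pi$ on $K_b$ and with $\pi^*$ elsewhere. Let $\Phi=V^{\pi^b}-V^{\bar\pi}$, which vanishes at step $H+1$. By (2), $\Phi$ is an expected sum of advantages, so $|\Phi|\le Hg$ everywhere.

Call a transition *rare* if its probability is less than $\beta$. Each step makes a rare transition with probability at most $S\beta$. Baseline actions have zero cost. So, started in $K_b$, the policy $\pi^b$ stays in $K_b$ and collects zero advantage until a rare transition occurs. Hence $|\Phi|\le H^2S\beta g$ on $K_b$.

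Now suppose $\ell(x)+\bar d(x,a)\le b$. Every transition from $(x,a)$ that is not rare enters $K_b$ or ends the episode. Using (14) and $3H^2S\beta g=\epsilon$, we obtain

$$Q^{\pi^b}(x,a)-V^{\pi^b}(x)=\mathrm{adv}(x,a)+(P\Phi)(x,a)-\Phi(x)\le4\epsilon-\bar d(x,a).\tag{15}$$

**Step 2: deficits force crossings.** Run $\pi^*$ from $x_0$. Let $\ell_t$ be the level of the node at step $t$, and let $c_t\in[0,g]$ be the certified deficit of the action played there. Define

$$Z(b)=\mathbb E\sum_tc_t\,\mathbf 1\{\ell_t+c_t\le b\},\qquad u(b)=\mathbb E\sum_t\mathbf 1\{\ell_t\le b<\ell_t+c_t\}.$$

Apply (2) to $V^*(x_0)-V^{\pi^b}(x_0)$, which is nonnegative. There are three kinds of steps.

- If $\ell_t>b$, the two policies agree, and the step contributes zero.
- If $\ell_t\le b<\ell_t+c_t$, the step contributes at most $g$, by Assumption 2.2 in its two-sided form for $\pi^b$.
- If $\ell_t+c_t\le b$, the step contributes at most $4\epsilon-c_t$, by (15).

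Hence $0\le gu(b)-Z(b)+4H\epsilon$. Since $4H\epsilon=g/(2H)$, the nondecreasing function $Y(b)=Z(b)-g/(2H)$ satisfies

$$Y(b)\le g\,u(b)\qquad\text{for }0\le b\le2jg.\tag{16}$$

**Step 3: crossings force more deficit.** A step contributes at most $c_t$ to $\int_b^{b+g}u$. It contributes only if $\ell_t\le b+g$ and $\ell_t+c_t>b$, in which case $b<\ell_t+c_t\le b+2g$. So, for $0\le b\le(2j-1)g$, monotonicity and (16) give

$$Y(b)\le\frac1g\int_b^{b+g}Y\le\int_b^{b+g}u\le Y(b+2g)-Y(b).$$

That is, $Y(b+2g)\ge2Y(b)$.

The first step has level $0$ and certified deficit in $(g/H,g]$, so $Y(g)>g/(2H)$. Doubling at $b=g,3g,\dots,(2j-1)g$ gives

$$Y\big((2j+1)g\big)>\frac{2^jg}{2H}\ge Hg.$$

This contradicts $Z\le Hg$. ∎

### A.6 Proof of Lemma 4.7

**Setting A.** Let $\omega=\alpha H/\sqrt{n_{\min}}$. For $a=\pi_t^*(s)$, (4) gives

$$d_t(s,a)\le V_t^*(s)-Q_t^{\bar\pi}(s,a)=P(V_{t+1}^*-V_{t+1}^{\bar\pi})\le5\omega.$$

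By Lemma 4.2, $\bar d_t(s,a)\le9\omega+\epsilon$. Note that $\epsilon\le\eta/(2H)$. So if $\omega\le\eta/(18H)$, then $\pi^*$ is feasible, and we take $\mu=\pi^*$.

Otherwise $\sqrt{n_{\min}}<18\alpha H^2/\eta$. Let $(s_*,a_*)$ attain $n_{\min}$. Let $\mu$ follow the baseline, except that it plays $a_*$ on its first visit to $s_*$. This policy is feasible because $\bar d\le g\le\eta$. Assumption 2.3 gives $\kappa^\mu\ge q\,p(s_*,a_*)$, so

$$\Lambda\kappa^\mu/16\ge\min\{H,\ Hm/n_{\min}\}.$$

By (2) and (4), $\Delta^\mu\le\min\{H,\ 5\omega+\eta\}$. It remains to observe that

$$n_{\min}(5\omega+\eta)\le\frac{90\alpha^2H^3+324\alpha^2H^4}{\eta}\le Hm.$$

**Setting B.** Define $\mu$ as follows.

1. Follow $\pi^*$ until the first node $x_0$, if any, with $\bar d(x_0,\pi^*(x_0))>g/H$.
2. From $x_0$, play the actions of a path given by Lemma 4.6. If the observed states leave the path, follow the baseline for the rest of the episode.
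3. On reaching the unsettled endpoint $y$, play an action $a$ with $w(y,a)>\zeta$, and then follow the baseline.

The three stages cost at most $g$, $2jg$ and $g$. Their sum is at most $(4\log_2H+6)g\le\eta$, so $\mu$ is feasible. The algorithm does not need to know this policy.

Let $\chi$ be the probability of entering stage 2. Every gap is zero before that stage and at most $g$ afterwards, so $\Delta^\mu\le\chi Hg$.

Given that stage 2 starts, stage 3 is reached with probability at least $\beta^H$. Over the steps $u$ of stage 3, the bound $p\ge1/n$ gives

$$1-\prod_u\big(1-p(s_u,a_u)\big)\ge\max_u\frac1{n(s_u,a_u)}\ge\Big(\frac1H\sum_un(s_u,a_u)^{-1/2}\Big)^2.$$

By Jensen's inequality, the conditional expectation of the right side is at least $\zeta^2/H^2$. Since $\zeta=g/(80H^2\alpha^2)$,

$$\frac{\Lambda\kappa^\mu}{16}\ge\frac{\chi\Lambda\beta^Hg^2}{102400H^6\alpha^4}\ge\chi Hg\ge\Delta^\mu.\qquad∎$$

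### A.7 Proof of Corollary 4.8

By Markov's inequality, a baseline needs $H$ or more transitions to reach a given state with probability at most $\Upsilon/H\le1/2$. So Assumption 2.3 holds with $q=1/2$.

The model is time-homogeneous with rewards in $[0,1]$, so $V_u^*(s)\ge V_t^*(s)-(u-t)$ for $t\le u\le H+1$. Start from $s'\ne s$ at step $t$. Follow any policy until it reaches $s$, after $T$ transitions, and then act optimally. This shows

$$V_t^*(s')\ge\mathbb E\big[V^*_{\min\{t+T,H+1\}}(s)\big]\ge V_t^*(s)-\Upsilon.$$

Hence $D=\Upsilon$ is valid. The pessimistic rule is admissible by Appendix A.2. Now apply Theorems 4.1 and 4.3 in Setting A with $g=\min\{\eta,H\}$. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 5.1(i)

We adapt the two-state construction of Jaksch et al. (2010). Let

$$\lambda=2/\Upsilon\le1/3,\qquad\xi=\sqrt{\lambda SA/(400NH)}.$$

The hypotheses give $\xi/\lambda\le g/40$.

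Divide the states into two equal classes, $\mathcal S_0$ and $\mathcal S_1$, with rewards $0$ and $1$. Start in $\mathcal S_0$. Each $s\in\mathcal S_0$ has a special action $a_s$ that switches class with probability $\lambda+\xi$. All other pairs switch class with probability $\lambda$. The next state is always uniform within its class.

**The assumptions hold.** Under any policy, a class is entered within expected time $1/\lambda$. Consecutive visits to it are separated by expected time at most $1+(\lambda+\xi)/\lambda\le3$. Each visit lands on a given state of the class with probability $2/S$. So expected hitting times are at most $1/\lambda+3S/2\le\Upsilon$.

For $\pi\in\Pi$, let $v_t$ be the average of $V_t^\pi$ over $\mathcal S_1$ minus its average over $\mathcal S_0$. Then $v_t=1+(1-\lambda-\lambda_t)v_{t+1}$ for some $\lambda_t\in[\lambda,\lambda+\xi]$. Thus $0\le v_t\le1/(2\lambda)$, and action values at any node differ by at most $\xi/(2\lambda)\le g$.

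For $\pi^*$ and $t\le H/2$, the same recursion gives $v_{t+1}\ge(1-e^{-4})/(2\lambda+\xi)\ge1/(3\lambda)$. At such steps, every nonspecial action in $\mathcal S_0$ has gap at least $\xi/(3\lambda)$.

**Mistakes are frequent.** Draw the special actions independently and uniformly. It suffices to consider deterministic algorithms. Fix an episode and a step $2\le t\le H/2$. Let $\mathcal H$ consist of all observations before $s_t$, together with the class of $s_t$. Let $\hat a(s)$ be the action the algorithm would play if $s_t=s$. It is a function of $\mathcal H$.

Fix $s\in\mathcal S_0$ and the special actions of the other states. Let $\mathbb P_a$ be the law of $\mathcal H$ when $a_s=a$, and let $\mathbb P_0$ be its law when $s$ has no special action. Since $\xi\le\lambda/2$, induction on $t$ gives $\mathbb P_0(s_t\in\mathcal S_0)\ge2/5$. Hence

$$\frac1A\sum_a\mathbb P_0\big(s_t\in\mathcal S_0,\ \hat a(s)\ne a\big)\ge\frac15.$$

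The expected total number of visits to $s$ is at most $N+2NH/S\le4NH/S$. The divergence between Bernoulli distributions satisfies $\mathrm{kl}(\lambda,\lambda+\xi)\le2\xi^2/\lambda$. By the chain rule,

$$\frac1A\sum_a\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le\frac{8NH\xi^2}{SA\lambda}=\frac1{50}.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/10$.

Given $\mathcal H$, the state $s_t$ is uniform in its class. Averaging over $s$, the algorithm therefore plays a nonspecial action in $\mathcal S_0$ at this step with probability at least $1/10$. There are at least $NH/4$ such steps. So the average regret is at least $NH\xi/(120\lambda)\ge\sqrt{\Upsilon HSAN}/3400$. ∎

### B.2 A common construction for (ii) and (iii)

Both MDPs have states $0,\dots,I$, initial state $I$, and two actions. The action *stay* has reward $1/2$ and leaves the state unchanged. At $i\ge1$, the action *move* has reward $1/2-c$, and it either leads to $i-1$ or leaves the state unchanged. At $0$, *move* has reward in $[1/2,1/2+g]$.

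The baseline plays *stay* everywhere until an earlier episode has visited $0$. After that it uses the pessimistic rule. This rule is admissible. Indeed, before the switch $n_{\min}=1$, and the only positive advantage belongs to the unvisited pair $(0,\textit{move})$, where $w\ge1$. Before the switch, each *move* at $i\ge1$ has deficit exactly $c$.

Let $\tau$ be the first episode that visits $0$, and suppose $V_1^*(I)\ge H/2+\Gamma$. Episodes before $\tau$ earn at most $H/2$, and episode $\tau$ earns at most $H/2+gH$. The event $\{\tau\ge k\}$ is determined before episode $k$, and $\Delta^{\mu_k}\ge0$. Hence

$$\mathbb E[\rho]\ge\sum_{k=1}^N\big(\Gamma\Pr(\tau\ge k)-gH\Pr(\tau=k)\big)\ge\Gamma N\Pr(\tau>N)-gH.\tag{17}$$

### B.3 Proof of Theorem 5.1(ii)

The hypothesis implies $H\ge2^{20}$. Let

$$I=\lfloor\log_{16}H\rfloor-1,\qquad c=g/3,\qquad\psi(i)=2^{i+1}c.$$

At $i\ge1$, *move* succeeds with probability $2^{-i}$. At $0$, *move* jumps to each $i\in\{1,\dots,I\}$ with probability $4^{-i}$, and otherwise remains at $0$. Its reward there is

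$$\frac12+\frac cH+\sum_{i=1}^I4^{-i}\big(\psi(i)-\psi(0)\big)\le\frac12+g.$$

Every reward thus equals $1/2$ plus the expected change in $\psi$, plus an extra $c/H$ for *move* at $0$. For any policy, it follows that

$$V_t(i)=\frac{H-t+1}2-\psi(i)+F_t(i)+G_t(i).\tag{18}$$

Here $F_t(i)=\mathbb E[\psi(s_{H+1})\mid s_t=i]$, and $G_t(i)\in[0,c]$ is $c/H$ times the expected number of remaining moves at $0$.

**Assumption 2.2 holds.** Fix $\pi\in\Pi$. We claim that

$$|F_t(i)-F_t(l)|\le\psi(l)\qquad\text{for }i<l.\tag{19}$$

Run two copies of $\pi$, from $i$ and from $l$. Each changes state with probability at most $1/2$ per step. We can therefore couple them so that they never change state simultaneously before they meet, and they move together afterwards.

Let $W$ be $\psi$ of the larger state before they meet, and $0$ afterwards. A transition from a positive state cannot increase $W$. If one copy plays *move* at $0$ while the other is at $l'\ge1$, the expected change in $W$ due to its jump is at most

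$$4^{-l'}\psi(l')\Big(-1+\sum_{h\ge1}4^{-h}(2^h-1)\Big)\le0.$$

So $W$ is a supermartingale. Its final value bounds the absolute difference of the two final values of $\psi$, which proves (19).

By (18), the value of *move* minus the value of *stay* at $(t,i)$ is

$$\frac cH\mathbf 1\{i=0\}+\sum_{l\ne i}P(l\mid i,\textit{move})\big(F_{t+1}(l)-F_{t+1}(i)+G_{t+1}(l)-G_{t+1}(i)\big).$$

By (19), its absolute value is at most $2c+c/2$ for $i\ge1$, and at most $c/H+2c+c/3$ for $i=0$. Both are at most $g$.

**The baseline is suboptimal.** Consider the policy that plays *move* until its first jump from $0$ to $I$, and plays *stay* afterwards. Reaching $0$ from $i$ takes expected time less than $2^{i+1}$. The expected number of moves at $0$ is $4^I$. Each of them, together with the following return to $0$, takes expected time at most $1+\sum_i4^{-i}2^{i+1}\le3$. By Wald's identity, from any state the policy finishes in expected time at most

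$$2^{I+1}+3\cdot4^I\le4^{I+1}\le\sqrt H.$$

Apply Markov's inequality to consecutive blocks of $2\cdot4^{I+1}$ steps. The policy is unfinished after $H$ steps with probability at most $2^{-\lfloor\sqrt H/2\rfloor}\le1/(4H^{5/4})$. If it finishes, it ends at $I$ and has moved at $0$ at least once. Since $\psi(I)\le cH^{1/4}$, (18) gives

$$V_1^*(I)-\frac H2\ge\frac c{2H}-\frac c{4H}=\frac g{12H}.$$

**The improvement is out of reach.** The first visit to $0$ incurs deficit at least $Ic>g(\log_2H-8)/12\ge\eta$. So a uniformly conservative algorithm has $\Pr(\tau>N)\ge3/4$. The claim follows from (17). ∎

### B.4 Proof of Theorem 5.1(iii)

Let $\lambda=1/(300r)$ and $c=g/(3\lambda H)$. Then $\lambda H\ge8$ and $I=\lfloor\lambda H/8\rfloor\ge\lambda H/16$. At $i\ge1$, *move* succeeds with probability $\lambda$. At $0$, it has reward $1/2+c$ and leaves the state unchanged.

All rewards are within $c$ of $1/2$. So action values at any node differ by at most $c+2\lambda cH\le g$, and Assumption 2.2 holds. Always playing *move* reaches $0$ in expected time $I/\lambda\le H/8$. Hence

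$$V_1^*(I)-H/2\ge3cH/4=75\eta.$$

An episode $k\le\tau$ that satisfies (3) makes at most $\eta/c=H/100$ moves outside $0$. The probability of $I$ successes within that many moves is at most

$$\binom{\lfloor H/100\rfloor}{I}\lambda^I\le\Big(\frac{e\lambda H}{100I}\Big)^I\le2^{-I}.$$

Thus $\Pr(\tau\le N)\le\delta+N2^{-I}\le1/2$. The claim follows from (17). ∎

## Appendix C: Further Discussions

**Contributions.** The constraint, the pessimistic baseline, and the idea of tracking an upper bound on the deficit are due to Xu et al. (2023). Several other tools also come from earlier work.

- Planning with a budget variable appears in Chen et al. (2021), Sootla et al. (2022), and McMahan and Zhu (2024).
- Lee and Oh (2025) showed that a bonus proportional to $1/n$ attains minimax regret. Lemma 4.4 uses their separation of the variance from the count, together with the $(1+1/H)$ comparison technique of Azar et al. (2017).
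- The imagined payment is a smoothed form of R-max (Brafman and Tennenholtz, 2002), and Lemma 4.7 plays the role of the explore-or-exploit lemma of Kearns and Singh (2002).

The new ingredients are the doubling argument of Lemma 4.6, its use to construct feasible comparison policies against a changing baseline, and the constructions in Theorem 5.1(ii) and (iii).

**Related work.** Yang et al. (2022) obtained an additive price for cumulative conservative constraints, and Li et al. (2023) did so for constraints on each episode's expected return. Both use a fixed baseline, and neither guarantee implies (3). Work on almost-sure budgets (Chen et al., 2021; McMahan and Zhu, 2024) uses a cost specified by the environment and competes with the best feasible policy. Wendl et al. (2026) fall back on a policy prior to satisfy a cost constraint, and also compete with constrained optima. In our problem the cost changes as the baseline learns, and regret is measured against the unconstrained optimum. We must therefore prove that feasible exploration can approach that optimum, which is the purpose of Lemmas 4.6 and 4.7.
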